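# Which Limit Laws Can Replace the Stable Limit of an M-Estimator?

Claude

*Autonomous unpublished manuscript*

Suppose that an M-estimator is asymptotically linear and that its score is attracted to a stable law of index $1<\alpha<2$. We determine the limit laws that other estimators of the same parameter can have at the same rate. Consider a model whose scores have a common tail behavior, which satisfies some regularity conditions, and which contains a nonparametric neighborhood of a distribution with a full stable limit. A law is the limit of some standardized estimator throughout this model if and only if, for each $\varepsilon>0$, it gives mass at least $\exp(-C_\varepsilon(1+|t|^{\alpha/(\alpha-1)}))$ to the ball of radius $\varepsilon$ around every point $t$. Thus the stable rate cannot be improved, but the stable law can be replaced by a normal law with arbitrarily small variance. We also construct a Studentized estimator with such a normal limit when the index, the spectral measure and the norming constants are unknown. No second order condition on the tail is needed.

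*AMS subject classifications:* primary 62F12; secondary 62G20, 62G32, 60E07.
*Key words and phrases:* M-estimators, stable distributions, convolution theorem, efficiency, Baire category.

## 1. INTRODUCTION

The subject of this paper is optimal estimation when the influence function has infinite variance. Let $X,X_1,X_2,\dots$ be i.i.d. with law $P$ on a measurable space $S$. Let $\Theta\subset\mathbb R^d$ be a Borel set and let $h:S\times\Theta\to\mathbb R^d$ be measurable. The parameter $\theta_P$ solves $E[h(X,\theta_P)]=0$, and the M-estimator $\hat\theta_n$ of Huber (1964) solves the corresponding sample equation. Arcones (2000) gave weak conditions, of VC and of bracketing type, under which

$$a_nV_P(\hat\theta_n-\theta_P)+a_nn^{-1}\sum_{i=1}^nh(X_i,\theta_P)\xrightarrow{\Pr}0.\tag{1.1}$$

Here $V_P$ is the derivative of $E[h(X,\theta)]$ at $\theta_P$. If the score $h(X,\theta_P)$ is attracted to a stable law of index $1<\alpha<2$, then $\hat\theta_n$ has a stable limit. Its rate $a_n$ is $n^{1-1/\alpha}$ up to a slowly varying factor.

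This slow rate is an argument for kernels with a bounded influence function. But changing the kernel changes the parameter. If $\theta_P$ is the quantity of interest, we need to know whether the slow rate and the stable law belong to the estimation problem or only to the M-estimator.

With finite variance, such questions are answered by the convolution theorem of Hájek (1970) and Le Cam. In a smooth parametric model, any limit law of any estimator at the rate $n^{1/2}$ has the efficient normal law as a convolution factor, at almost every parameter value (van der Vaart, 1998, Theorem 8.9). We obtain the corresponding description in the stable case. Put $\beta=\alpha/(\alpha-1)>2$. We say that a law $Q$ on $\mathbb R^d$ satisfies (1.2) if, for each $\varepsilon>0$, there is a $C_\varepsilon<\infty$ such that

$$Q\{z:|z-t|\le\varepsilon\}\ge\exp\big(-C_\varepsilon(1+|t|^\beta)\big)\qquad\text{for all }t\in\mathbb R^d.\tag{1.2}$$

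Suppose that the scores in a model have a common tail behavior, and that the model satisfies the regularity and richness conditions of Section 2. We prove that there are estimators $T_n$ with

$$a_nV_P(T_n-\theta_P)\xrightarrow{d}Q\qquad\text{for every }P\text{ in the model}\tag{1.3}$$

if and only if $Q$ satisfies (1.2).

The point mass at zero violates (1.2), so the rate $a_n$ is optimal. On the other hand, (1.2) survives any change of scale, so every attainable limit can be shrunk by any factor and none is efficient. Every nondegenerate normal law is attainable. So are laws which put mass $0.99$ at zero. In contrast with classical superefficiency, these improvements hold at every point of the model.

Several authors have obtained normal limits by treating the largest observations separately. Csörgő, Horváth and Mason (1986) showed that moderately trimmed sums are asymptotically normal, but around a trimmed mean. Peng (2001), whose work is the closest to our construction, restored the trimmed part by extrapolating the tail. He obtained a normal limit around the true mean under a second order condition on the tail. Ma and Wang (2020) corrected the trimming bias of inverse probability weighted estimators under smoothness conditions. Romano and Wolf (1999) based inference on subsampling, and Müller (2020) on a fixed number of extreme observations.

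The exponent $\beta$ also appears in worst case deviation bounds over moment classes (Devroye *et al.*, 2016; van Parys and Zwart, 2026). In those bounds the unfavorable distribution changes with $n$, so they do not restrict the limit laws at fixed distributions. We know of no earlier characterization of these laws. Nor do we know of an estimator that is asymptotically normal around $\theta_P$, at the stable rate, on a whole domain of attraction. Our results are asymptotic, and we make no claim about finite sample performance.

We write $Pf=\int f\,dP$. The Euclidean norm is $|\cdot|$, the supremum norm is $\|\cdot\|_\infty$, and $\bar B(t,r)$ is the closed ball with center $t$ and radius $r$. The letter $c$ stands for finite positive constants that may change between occurrences. Suprema over $\theta$ are assumed to be measurable.

Section 2 states the results, and Section 3 proves the necessity of (1.2). In Section 4, we estimate the error of the M-estimator from the largest scores. Section 5 proves the sufficiency of (1.2), and Section 6 treats unknown tails. In Section 7, we check the conditions for smooth convex kernels.

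## 2. THE ATTAINABLE LIMIT LAWS

Let $\mathcal P$ be a family of laws on $S$. Let $\hat\theta_n$ be a $\Theta$-valued statistic and let $\hat V_n$ be a statistic with values in the nonsingular matrices. Write $Y=h(X,\theta_P)$ and $Y_i=h(X_i,\theta_P)$. We impose the following conditions on each $P\in\mathcal P$.

**(A.1)** $E[Y]=0$. There are $1<\alpha<2$, a probability measure $\sigma$ on the unit sphere and $b_n\to\infty$ such that, for each $r>0$,
$$n\Pr\{|Y|>rb_n,\ Y/|Y|\in\cdot\}\to r^{-\alpha}\sigma\quad\text{weakly}.$$
We put $a_n=n/b_n$.

**(A.2)** (1.1) holds with a nonsingular matrix $V_P$, and $\hat V_n\xrightarrow{\Pr}V_P$.

**(A.3)** For each $\varepsilon>0$,
$$\lim_{\delta\to0}\limsup_{n\to\infty}n\Pr\{H_\delta(X)>\varepsilon b_n\}=0,$$
where $H_\delta(x)=\sup_{|\theta-\theta_P|\le\delta}|h(x,\theta)-h(x,\theta_P)|$.

Condition (A.1) is the usual description of a stable domain of attraction. It implies that $b_n$ is regularly varying of index $1/\alpha$. We say that $\mathcal P$ has a *common tail* if $\alpha$, $\sigma$ and $\{b_n\}$ can be chosen independently of $P$.

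For a lower bound, the model must be large enough. Given $P_0\in\mathcal P$ and $0<r_0\le1/2$, put $Y_0(x)=h(x,\theta_{P_0})$. Let $\mathcal F$ be the set of measurable functions $f$ such that

$$P_0f=0,\qquad\|f\|_\infty<r_0,\qquad f(x)\to0\ \text{ as }|Y_0(x)|\to\infty.$$

This is an open ball in a Banach space. Write $P_f=(1+f)P_0$.

**(A.4)** There are $P_0$, $r_0$ and $\Theta_0\subset\Theta$ such that the support of the spectral measure $\sigma$ of $P_0$ spans $\mathbb R^d$, and the following hold.

(i) For each $f\in\mathcal F$, $P_f\in\mathcal P$ and $\theta_f:=\theta_{P_f}\in\Theta_0$.

(ii) For each $f\in\mathcal F$, the function $\theta\mapsto P_fh(\cdot,\theta)$ on $\Theta_0$ has derivative $V_f:=V_{P_f}$ at $\theta_f$. It is bounded away from zero outside each neighborhood of $\theta_f$.

(iii) The function $H(x)=\sup_{\theta\in\Theta_0}|h(x,\theta)-Y_0(x)|$ satisfies $nP_0\{H>\varepsilon b_n\}\to0$ for each $\varepsilon>0$, where $b_n$ are the norming constants of $P_0$.

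**THEOREM 1.** *Suppose that $\mathcal P$ satisfies (A.1)–(A.3) and has a common tail. If $Q$ satisfies (1.2), then there are estimators $T_n$ for which (1.3) holds. If (A.4) also holds, then (1.2) is necessary for the existence of such estimators.*

The necessity extends to limits that depend on $P$.

**THEOREM 2.** *Assume (A.1)–(A.4), and let $\alpha$ and $a_n$ be those of $P_0$. For any sequence of estimators $T_n$, there is a set $\mathcal N\subset\mathcal F$ of the first category with the following property. If $f\in\mathcal F\setminus\mathcal N$ and $a_n(T_n-\theta_f)$ converges in distribution under $P_f$, then its limit satisfies (1.2).*

*In particular, $a_n(T_n-\theta_f)\to0$ in $P_f$-probability only for $f$ in a set of the first category.*

The estimators in Theorem 1 use the common tail. For a Studentized normal limit, this knowledge is unnecessary.

**THEOREM 3.** *Let $\lambda,\varepsilon>0$. There are estimators $T_n$ and positive statistics $s_n$ such that, for every $P$ satisfying (A.1)–(A.3), whatever its $\alpha\in(1,2)$, $\sigma$ and $\{b_n\}$,*

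$$s_n^{-1}\hat V_n(T_n-\theta_P)\xrightarrow{d}N(0,I_d).$$

*Moreover, $a_ns_n$ converges in distribution to a positive random variable, and*

$$\limsup_{n\to\infty}\Pr\{|a_ns_n/\lambda-1|\ge\varepsilon\}\le\varepsilon.$$

Thus chi-square quantiles give asymptotically exact confidence ellipsoids. With high probability, their diameter is an arbitrarily small prescribed multiple of $a_n^{-1}$.

The estimators in Theorems 1 and 3 are functions of the sample alone. They are not symmetric, since they use the position of the largest score as a source of randomness.

## 3. A LOWER BOUND FOR ARBITRARY ESTIMATORS

We use Osgood's category argument to turn pointwise convergence into locally uniform convergence, and then perturb the tail. The use of Baire's theory in estimation goes back to Le Cam and Schwartz (1960). Tail perturbations are standard in lower bounds for extreme value problems (Hall and Welsh, 1984).

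*Proof of Theorem 2.* By (A.4)(iii), $P_0\{H>u\}=o(P_0\{|Y_0|>u\})$ as $u\to\infty$. Hence $P_0H<\infty$ and, by Karamata's theorem,

$$P_0[HI_{H>\varepsilon b_n}]=o(a_n^{-1})\qquad\text{for each }\varepsilon>0.\tag{3.1}$$

Since $P_{f'}h(\cdot,\theta_{f'})=0$, we have
$$|P_fh(\cdot,\theta_{f'})|\le\|f-f'\|_\infty P_0(|Y_0|+H).$$
So $f\mapsto\theta_f$ is continuous, by (A.4)(ii). Let $Q_{n,f}$ be the law of $a_n(T_n-\theta_f)$ under $P_f$. For fixed $n$, it is continuous in $f$ for the Prokhorov metric $d_P$.

The sets
$$\mathcal F_{m,N}=\{f\in\mathcal F:d_P(Q_{n,f},Q_{n',f})\le1/m\text{ for all }n,n'\ge N\}$$
are closed in $\mathcal F$. The union $\mathcal N$ of their boundaries is therefore of the first category.

Let $f\notin\mathcal N$ and suppose that $Q_{n,f}\to Q$. For each $m$, $f$ is an interior point of some $\mathcal F_{m,N}$. Comparing with $Q_{N,f'}$ and $Q_{N,f}$, we get $d_P(Q_{n,f'},Q)\le3/m$ for all $n\ge N$ and all $f'$ in a neighborhood of $f$.

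Fix $\varepsilon>0$ and choose $z$ with $2q:=Q(\bar B(z,\varepsilon))>0$. By the preceding paragraph, there is a $0<r<r_0-\|f\|_\infty$ such that, for all large $n$,

$$Q_{n,f'}(\bar B(z,2\varepsilon))\ge q\qquad\text{whenever }f'\in\mathcal F,\ \|f'-f\|_\infty\le r.\tag{3.2}$$

For $\delta>0$ and $v\in\mathbb R^d$ with $|v|\le r/2$, define

$$k_n=\frac{v'Y_0}{|Y_0|}I_{\delta b_n<|Y_0|\le2\delta b_n}-c_nI_{|Y_0|\le K}.$$

Here $K$ is fixed with $P_0\{|Y_0|\le K\}>0$, and $c_n=O(n^{-1})$ is chosen so that $P_0k_n=0$. For large $n$, (3.2) applies to $f_n=f+k_n$.

Let $\Sigma=\int uu'\,\sigma(du)$, which is nonsingular. By (A.1),
$$a_nP_0[k_nY_0]\to c_\alpha\delta^{1-\alpha}\Sigma v,\qquad c_\alpha=\beta(1-2^{1-\alpha}).$$
Splitting $H$ at a small multiple of $b_n$ and using (3.1) gives $a_nP_0[|k_n|H]\to0$. Also,
$$P_fh(\cdot,\theta_{f_n})=-P_0[k_nh(\cdot,\theta_{f_n})].$$
Hence (A.4)(ii) gives first $\theta_{f_n}\to\theta_f$, and then

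$$a_n(\theta_{f_n}-\theta_f)\to-c_\alpha\delta^{1-\alpha}V_f^{-1}\Sigma v.\tag{3.3}$$

Given $t\in\mathbb R^d$, take $\delta^{1-\alpha}=C(1+|t|)$ and choose $v$ so that the limit in (3.3) is $t-z$. If $C$ is large enough, independently of $t$, then $|v|\le r/2$. By (3.2), the event
$$A_n=\{a_n(T_n-\theta_f)\in\bar B(t,3\varepsilon)\}$$
has probability at least $q$ under $P_{f_n}$ for large $n$. The Cauchy–Schwarz inequality gives

$$q^2\le P_f^n(A_n)\Big(1+P_0\frac{k_n^2}{1+f}\Big)^n\le P_f^n(A_n)\exp(2\delta^{-\alpha}+o(1)).$$

Since $\delta^{-\alpha}=C^\beta(1+|t|)^\beta$ and the ball is closed,
$$Q(\bar B(t,3\varepsilon))\ge q^2\exp(-2C^\beta(1+|t|)^\beta).$$
This proves (1.2). ∎

The necessity in Theorem 1 follows. By Baire's theorem there is an $f\notin\mathcal N$, so the image of $Q$ under $V_f^{-1}$ satisfies (1.2). That condition is invariant under nonsingular linear maps.

## 4. ESTIMATION OF THE ERROR OF AN M-ESTIMATOR

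Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson process. Let $\xi_1,\xi_2,\dots$ be i.i.d. with law $\sigma$, independent of these points. Put $y_i=\Gamma_i^{-1/\alpha}\xi_i$, $y=(y_i)_{i\ge1}$ and $\mu=E[\xi_1]$.

We use the series representation of stable limits (LePage *et al.*, 1981; Resnick, 2007, Chapter 7). The limit

$$W=\lim_{k\to\infty}\Big(\sum_{i\le k}y_i-\mu\beta k^{1/\beta}\Big)$$

exists a.s. Under (A.1), with $W_n=b_n^{-1}\sum_{i\le n}Y_i$,

$$\big((b_n^{-1}Y_{(i)})_{i\ge1},W_n\big)\xrightarrow{d}(y,W).\tag{4.1}$$

Here $Y_{(1)},Y_{(2)},\dots$ are the scores in order of decreasing norm, followed by zeros. By (1.1), the standardized error of $\hat\theta_n$ converges to $-W$.

We approximate $W$ by extrapolating from one dyadic block of the series. Put $\rho=2^{1/\beta}\in(1,\sqrt2)$ and $\kappa=\beta(\rho-1)\in(\log2,1)$. For $j\ge0$, define

$$M_j=\sum_{2^j<i\le2^{j+1}}y_i,\qquad L_j=\sum_{2^j<i\le2^{j+1}}|y_i|,$$

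$$G_j=\sum_{i\le2^j}y_i-\frac{M_j}{\rho-1},\qquad B_j=\frac{L_j}{\kappa\rho^j}.$$

Let $\Delta_j=|(M_{j+1},L_{j+1})-\rho(M_j,L_j)|$, with the norm of $\mathbb R^{d+1}$. Then

$$|G_{j+1}-G_j|=\frac{|\rho M_j-M_{j+1}|}{\rho-1}\le\frac{\Delta_j}{\rho-1}.\tag{4.2}$$

Given $0<\eta<1/2$, call the level $j$ *irregular* if $\Delta_j>\eta L_j$. Let $\tau$ be the least $j\ge0$ such that no level $i\ge j$ is irregular. Put $G^\eta=G_\tau$ and $B^\eta=B_\tau$.

This rule resembles those of Lepskii (1990) and Drees and Kaufmann (1998). Its tolerance, however, is a fixed fraction of the size of a block. Slow variation alone will ensure that the intermediate sample blocks pass the test.

**LEMMA 4.** *Let $I\subset(1,2)$ be compact. There are $\eta_0>0$, $c<\infty$ and $\beta_0>2$, depending only on $I$ and $d$, such that for all $\alpha\in I$, all $\sigma$, $0<\eta\le\eta_0$ and $t>0$:*

(a) $\Pr\{|G^\eta-W|>t\}\le c\exp(-\eta^{2-\beta}t^\beta/c)$.

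(b) $\Pr\{|G^\eta-W|>tB^\eta\}\le c\exp(-\eta^{2-\beta_0}t^{\beta_0}/c)$.

*In addition:*

(c) *$B^\eta\to1$ in probability as $\eta\to0$, uniformly in $\alpha\in I$ and $\sigma$.*

(d) *For each $0<\eta<1/2$, $\tau<\infty$ a.s., and the law of $(G^\eta-W)/B^\eta$ is weakly continuous in $(\alpha,\sigma)$.*

*Proof.* Let $e_j=|(\kappa\rho^j)^{-1}(M_j,L_j)-(\mu,1)|$. We claim that

$$\Pr\{e_j>u\}\le c\exp(-2^ju^2/c),\qquad0<u\le1.\tag{4.3}$$

The maximal form of Bernstein's inequality gives a bound of this form for $\max_{2^j<i\le2^{j+1}}|\Gamma_i/i-1|$. So we may replace $\Gamma_i^{-1/\alpha}$ by $i^{-1/\alpha}$. These weights have sum $\kappa\rho^j(1+O(2^{-j}))$ over the block, and their squares have sum at most $\rho^{2j}2^{-j}$. Hoeffding's inequality, applied to each coordinate, gives (4.3).

Choose $\gamma$ with $\max_{\alpha\in I}\rho<\gamma<\sqrt2$. By (4.3), the probabilities $\Pr\{e_j>\gamma^{-j}\}$ have a summable bound that is uniform in $\alpha\in I$ and $\sigma$. We have
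$$|M_j/(\rho-1)-\mu\beta\rho^j|\le\beta\rho^je_j,\qquad\Delta_j\le\kappa\rho^{j+1}(e_j+e_{j+1}).\tag{4.4}$$
The first inequality shows that $G_j\to W$ a.s. The second, with (4.2), shows that this convergence also holds in probability uniformly in $\alpha\in I$ and $\sigma$.

For $m\ge0$, let
$$E_m=\{e_j\le(\eta/8)\gamma^{m-j}\text{ for all }j\ge m\}.$$
Since $\gamma^2<2$, summing (4.3) gives

$$\Pr(E_m^c)\le c\exp(-\eta^22^m/c).\tag{4.5}$$

(The bound is trivial when $\eta^22^m\le1$.) On $E_m$, (4.4) shows that no level $j\ge m$ is irregular. Hence $\tau\le m$ on $E_m$, and $\tau<\infty$ a.s.

Choose $\eta_0$ so that $\eta_0\le(\rho-1)/2$ and $\rho+\eta_0\le\gamma$ for all $\alpha\in I$. For $j\ge\tau$,

$$(\rho-\eta)L_j\le L_{j+1}\le(\rho+\eta)L_j.\tag{4.6}$$

Thus $\sum_{\tau\le j<m}L_j\le cL_m$ for $\eta\le\eta_0$. On $E_m$, we also have $c^{-1}\rho^m\le L_m\le c\rho^m$. So (4.2) and (4.4) give

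$$|G^\eta-W|\le c\eta\sum_{\tau\le j<m}L_j+c\eta\sum_{j\ge m}\rho^j\gamma^{m-j}\le c\eta L_m.$$

By (4.6), $L_m\le\gamma^{m-\tau}L_\tau\le\gamma^mB^\eta$. Hence there is a constant $c_1$ such that, on $E_m$,

$$|G^\eta-W|\le c_1\eta\rho^m\qquad\text{and}\qquad|G^\eta-W|\le c_1\eta\gamma^mB^\eta.$$

If $t\ge c_1\eta$, take the largest $m$ with $c_1\eta\rho^m\le t$. Then $2^{m+1}>(t/(c_1\eta))^\beta$, and (4.5) gives (a). For $t<c_1\eta$, (a) holds after enlarging $c$. The same argument with $\gamma$ in place of $\rho$ gives (b), with $\beta_0=\log2/\log\gamma$.

On $E_m$, (4.6) also gives $|\log B^\eta|\le2(m+1)\eta$. Taking $m=\lceil3\log_2(1/\eta)\rceil$ proves (c).

For (d), observe that

$$\Pr\{\Delta_j=\eta L_j\}=0.\tag{4.7}$$

Indeed, given the $\xi_i$, the difference $\Delta_j^2-\eta^2L_j^2$ is a nonzero polynomial in finitely many radii $\Gamma_i^{-1/\alpha}$, and these have a joint density.

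Let $\tau^{(k)}$ be defined as $\tau$, but ignoring irregularities at levels $j\ge k$. By (4.7), $(G_{\tau^{(k)}},B_{\tau^{(k)}},G_k)$ is an a.s. continuous function of $\rho$ and finitely many $y_i$. Its law is therefore continuous in $(\alpha,\sigma)$. As $k\to\infty$, it converges in probability to $(G^\eta,B^\eta,W)$, uniformly in $\alpha\in I$ and $\sigma$. Since $B^\eta>0$ and $I$ is arbitrary, (d) follows. ∎

Next we define the sample versions, for $n\ge16$. Order the vectors $\hat Y_i=h(X_i,\hat\theta_n)$ by decreasing norm, breaking ties by their indices. Let $J=J_n=\lfloor\frac12\log_2n\rfloor$. Form the block sums $\hat M_j,\hat L_j$, $0\le j\le J+1$, from the ordered vectors $\hat Y_{(i)}$.

Put $\hat\rho=\hat L_{J+1}/\hat L_J$ if this ratio belongs to $(1,\sqrt2)$, and $\hat\rho=6/5$ otherwise. It determines $\hat\alpha$, $\hat\beta$ and $\hat\kappa$. Let $\hat\sigma$ be the empirical law of the directions of the $2^J$ largest vectors, with a fixed direction assigned to the zero vector.

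Define $\hat G_n^\eta$ and $\hat B_n^\eta$ by the previous formulas, testing only the levels $0\le j\le J$. Replace $\hat B_n^\eta$ by 1 if it vanishes. Finally, let $U_n=i_n/n$, where $i_n$ is the position of $\hat Y_{(1)}$ in the sample. None of these statistics involves $\alpha$, $\sigma$ or $b_n$.

Let $U$ be uniform on $(0,1)$ and independent of $y$. Write
$$\omega_n=\big((b_n^{-1}\hat Y_{(i)})_{i\ge1},W_n,U_n\big),\qquad\omega=(y,W,U).$$

**LEMMA 5.** *Assume (A.1)–(A.3). Then $(\hat\alpha,\hat\sigma)\to(\alpha,\sigma)$ in probability and, for each $0<\eta<1/2$,*
$$(\omega_n,b_n^{-1}\hat G_n^\eta,b_n^{-1}\hat B_n^\eta)\xrightarrow{d}(\omega,G^\eta,B^\eta).$$

*Proof.* By (A.2), $\hat\theta_n$ is consistent. So (A.3) gives $\max_{i\le n}|\hat Y_i-Y_i|=o_{\Pr}(b_n)$. The $y_i$ have distinct norms, and hence (4.1) holds for the $\hat Y_{(i)}$ too. With probability tending to one, $i_n$ is the position of the unique largest $|Y_i|$. By exchangeability, $\omega_n\to\omega$ in distribution.

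We now consider the intermediate levels. Let $\nu$ be the measure with polar decomposition $\alpha r^{-\alpha-1}dr\,\sigma(du)$. Put
$$u_{n,j}=b_{\lfloor n/2^j\rfloor},\qquad\nu_{n,j}=2^{-j}\sum_{i\le n}\delta_{Y_i/u_{n,j}},$$
and define $\hat\nu_{n,j}$ in the same way from the $\hat Y_i$. Let $f$ be a bounded Lipschitz function that vanishes on some ball $\bar B(0,r)$, $r>0$. We claim that, for each $\varepsilon>0$,

$$\lim_{k\to\infty}\limsup_{n\to\infty}\Pr\Big\{\max_{k\le j\le J+1}|\hat\nu_{n,j}f-\nu f|>\varepsilon\Big\}=0.\tag{4.8}$$

Since $n/2^{J+1}\to\infty$, (A.1) gives $E[\nu_{n,j}f]\to\nu f$ uniformly in $j\le J+1$. Also, $\operatorname{Var}(\nu_{n,j}f)\le c2^{-j}$. Chebyshev's inequality, summed over $j\ge k$, proves (4.8) with $\nu_{n,j}$ in place of $\hat\nu_{n,j}$.

If $|\hat\theta_n-\theta_P|\le\delta$ and $0<s<r/2$, then
$$|\hat\nu_{n,j}f-\nu_{n,j}f|\le cs\,\nu_{n,j}\{|z|>r/2\}+c2^{-j}\#\{i:H_\delta(X_i)>su_{n,j}\}.$$
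Choose first $s$ and then $\delta$ small. By (A.1) and (A.3), both terms have small means for large $n$, uniformly in $j\le J+1$. Their variances are $O(2^{-j})$. Another use of Chebyshev's inequality proves (4.8).

The measure $\nu$ charges no sphere. It gives mass 1 to $\{|z|>1\}$ and mass 2 to $\{|z|>2^{-1/\alpha}\}$, and
$$\int_{2^{-1/\alpha}<|z|\le1}(z,|z|)\,\nu(dz)=\kappa(\mu,1).$$
Approximating by finitely many functions $f$, we deduce the following from (4.8), in the same uniform sense. The radii of ranks $2^j$ and $2^{j+1}$, divided by $u_{n,j}$, approach $1$ and $2^{-1/\alpha}$. Consequently,
$$(2^ju_{n,j})^{-1}(\hat M_j,\hat L_j)\to\kappa(\mu,1).$$
Taking $j=J$, we also get $\hat\sigma\to\sigma$.

By regular variation, $2u_{n,j+1}/u_{n,j}\to\rho$ uniformly in $j\le J$. Hence $\hat\rho\to\rho$, and
$$\lim_{k\to\infty}\limsup_{n\to\infty}\Pr\{\text{some sample level }k\le j\le J\text{ is irregular}\}=0.$$
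So it suffices to prove the convergence when irregularities at levels $j\ge k$ are ignored, for each fixed $k$. That follows from $\omega_n\to\omega$, (4.7) and the continuous mapping theorem. ∎

## 5. ESTIMATORS WITH A PRESCRIBED LIMIT

In this section, $\mathcal P$ satisfies (A.1)–(A.3) and has a common tail. A random vector $F$, measurable with respect to $(y,U)$, is called *estimable* if there are statistics $F_n$ such that
$$(\omega_n,F_n)\xrightarrow{d}(\omega,F)\qquad\text{for every }P\in\mathcal P.$$
The statistics may use $b_n$. If $F$ is estimable, then $T_n=\hat\theta_n+a_n^{-1}\hat V_n^{-1}F_n$ satisfies

$$a_nV_P(T_n-\theta_P)\xrightarrow{d}F-W\qquad\text{for every }P\in\mathcal P.\tag{5.1}$$

So we must find an estimable $F$ such that $F-W$ has law $Q$.

By Lemma 5, each $y_i$, each $G^\eta$ and $U$ are estimable. Split the binary digits of $U$ to obtain independent uniform variables $U^{(0)},U^{(1)},\dots$. Each is an a.s. continuous function of $U$. Let $\mathcal G_l$ be the $\sigma$-field generated by $y,U^{(1)},\dots,U^{(l)}$.

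**LEMMA 6.** (a) *An a.s. continuous function of finitely many estimable vectors is estimable.*

(b) *If $F^{(0)},F^{(1)},\dots$ and a nonnegative integer valued $K$ are estimable, then so is $F^{(K)}$.*

(c) *If the $F^{(l)}$ are estimable and $|F^{(l)}|\le\varepsilon_l$, with $\sum_l\varepsilon_l<\infty$, then $\sum_lF^{(l)}$ is estimable.*

(d) *A $\mathcal G_l$-measurable vector of norm at most $\varepsilon$ is a limit in probability of estimable $\mathcal G_l$-measurable vectors of norm at most $\varepsilon$.*

*Proof.* The statistics for finitely many estimable vectors are jointly tight with $\omega_n$. In any subsequential limit, each component is the prescribed function of $\omega$. So they converge jointly, and (a) follows.

For (b), round the statistic $K_n$ to a nonnegative integer and use $F_n^{(K_n)}$. Tightness of $K_n$ reduces the claim to finitely many indices.

For (c), project each statistic onto $\bar B(0,\varepsilon_l)$ and add them. The remainders of the series are small uniformly in $n$.

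For (d), bounded continuous functions of finitely many $y_i$ and of $U^{(1)},\dots,U^{(l)}$ are dense in $L_1(\mathcal G_l)$. Project them onto $\bar B(0,\varepsilon)$. ∎

We also need a continuous way to sample from a law $\Lambda$ on a Euclidean space. Partition the space into nested dyadic cubes, listed in a fixed order. Partition $[0,1)$ into corresponding nested intervals, whose lengths are the masses of the cubes. Let $\Psi(\Lambda,u)$ be the point determined by the cubes whose intervals contain $u$, and put $\Psi(\Lambda,1)=0$.

Then $\Psi(\Lambda,U)$ has law $\Lambda$. With the total variation metric on the first argument, $\Psi$ is jointly continuous at $(\Lambda,u)$ for every $u\in(0,1)$ other than the countably many endpoints.

The next lemma is the only place where the construction uses (1.2).

**LEMMA 7.** *Let $Q$ satisfy (1.2) and let $0<\varepsilon\le1$. There is a constant $C$ with the following property. Suppose that a random vector $Z$ and an event $A$ satisfy*

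$$\Pr(A\cap\{|Z|\ge t\})\le\exp(-C(1+t^\beta))\qquad\text{for all }t\ge0.\tag{5.2}$$

*Then, using a uniform variable independent of $(Z,A)$, we can construct $Z'$ such that $|Z'-Z|\le\varepsilon$ and $\Pr(A\cap\{Z'\in\cdot\})\le\varepsilon Q$.*

*Proof.* Partition $\mathbb R^d$ into cubes of diameter $\varepsilon$. Draw $Z'$ from $Q$ conditioned on the cube that contains $Z$. By (1.2), there is a $C_0$ such that a cube $\Pi$ at distance $t$ from the origin has
$$Q(\Pi)\ge\exp(-C_0(1+t^\beta)).$$
With $C=C_0+\log(1/\varepsilon)$, (5.2) gives $\Pr(A\cap\{Z\in\Pi\})\le\varepsilon Q(\Pi)$ for every cube. ∎

**LEMMA 8.** *If $Q$ satisfies (1.2), there is an estimable $F$, not involving $U^{(0)}$, such that the law of $F-W$ is at most $4Q$.*

*Proof.* Since $\beta>2$, Lemma 4(a) shows that for each $C'$ there is an $\eta$ such that

$$\Pr\{|G^\eta-W|\ge t\}\le\exp(-C't^\beta)\qquad\text{for all }t\ge1.\tag{5.3}$$

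We construct, for $l\ge0$, a $\mathcal G_{l+1}$-measurable $Z_l$ and a $\mathcal G_{l+2}$-measurable $Z_l'$ such that:

(i) $Z_l+W$ is estimable;

(ii) $|Z_l'-Z_l|\le2^{-l}$ and $|Z_{l+1}-Z_l|\le2^{-l}$;

(iii) the law of $Z_l'$ is at most $(4-2^{-l})Q$.

To start, choose $r$ with $Q(\bar B(0,r))\ge1/2$. Let $\zeta=\Psi(Q(\cdot\mid\bar B(0,r)),U^{(1)})$, and put
$$Z_0=\zeta+G^\eta-W,\qquad A=\{|G^\eta-W|>1\}.$$
On $A\cap\{|Z_0|\ge t\}$,
$$|G^\eta-W|\ge\max(1,t-r)\ge(1+t)/(r+2).$$
By (5.3), we can choose $\eta$ so that Lemma 7 applies with $\varepsilon=1$. Let $Z_0'$ equal $\zeta$ off $A$, and the vector given by that lemma on $A$. Its law is at most $2Q+Q$.

Suppose that $Z_l$ and $Z_l'$ have been constructed. Let $C$ be the constant of Lemma 7 for $\varepsilon=2^{-l-1}$. By (5.3), we can choose a new $\eta$ such that $R=G^\eta-W$ satisfies
$$\Pr\{|R|\ge t/4\}\le\tfrac12\exp(-C(1+t^\beta))\qquad\text{for all }t\ge4.$$

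The vector $Z_l-R=(Z_l+W)-G^\eta$ is estimable. Choose $u\in(0,1)$ so that $|Z_l-R|+u$ has no atom at an integer. Then $K=\lceil|Z_l-R|+u\rceil$ is estimable.

Choose positive numbers $\delta_m$ so small that
$$\sum_m\delta_m\le\exp(-C(1+4^\beta))$$
and
$$\sum_{m\ge t/2}\delta_m\le\tfrac12\exp(-C(1+t^\beta))\qquad\text{for all }t\ge4.$$
Put $D=Z_l'-Z_l$. By Lemma 6(d), there are estimable $\mathcal G_{l+2}$-measurable vectors $D^{(m)}$ such that
$$|D^{(m)}|\le2^{-l},\qquad\Pr\{|D^{(m)}-D|>2^{-l-1}\}\le\delta_m.$$
Define
$$Z_{l+1}=Z_l+D^{(K)},\qquad A=\{|D^{(K)}-D|>2^{-l-1}\}.$$
By Lemma 6(a) and (b), $Z_{l+1}+W$ is estimable.

We check (5.2) for $Z_{l+1}$ and $A$. For $t\le4$, it follows from $\Pr(A)\le\sum_m\delta_m$. For $t>4$, the bound $|Z_{l+1}|\le K+|R|+1$ gives
$$\Pr(A\cap\{|Z_{l+1}|\ge t\})\le\Pr\{|R|\ge t/4\}+\sum_{m\ge t/2}\delta_m\le\exp(-C(1+t^\beta)).$$

Let $Z_{l+1}'$ equal $Z_l'$ off $A$. On $A$, let it be the vector given by Lemma 7, using $U^{(l+3)}$. Then $|Z_{l+1}'-Z_{l+1}|\le2^{-l-1}$. The law of $Z_{l+1}'$ is at most the law of $Z_l'$ plus $2^{-l-1}Q$. This completes the induction.

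By (ii), $Z_l$ and $Z_l'$ converge to the same limit $Z$. By Lemma 6(c), $F=Z+W$ is estimable. By (iii), $E[f(Z)]\le4Qf$ for each bounded continuous $f\ge0$. ∎

*Proof of Theorem 1.* Only the sufficiency remains. Put $Q_0=Q$. Given a law $Q_i$ satisfying (1.2), Lemma 8 provides an estimable $F^{(i)}$ such that $F^{(i)}-W$ has a law $Q_i'\le4Q_i$. Then
$$Q_{i+1}=\tfrac87\big(Q_i-\tfrac18Q_i'\big)$$
is a probability measure with $Q_{i+1}\ge\frac47Q_i$. So it satisfies (1.2), and we can continue. Iterating gives
$$Q=\sum_{i\ge0}\tfrac18\big(\tfrac78\big)^iQ_i'.$$

Let $K$ be a step function of $U^{(0)}$ with $\Pr\{K=i\}=\frac18(\frac78)^i$. Then $F^{(K)}$ is estimable and $F^{(K)}-W$ has law $Q$. Now apply (5.1). ∎

## 6. NORMAL LIMITS WHEN THE TAIL IS UNKNOWN

The choices made in Section 5 need not depend continuously on the tail. For a normal target, there is a more direct construction which does. Write $\pi=(\alpha,\sigma)$ and let $\varphi$ be the standard normal density on $\mathbb R^d$. Fix $\lambda,\varepsilon>0$. Let $R_\eta^\pi$ be the law of $(G^\eta-W)/(\lambda B^\eta)$.

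**LEMMA 9.** *There are numbers $\eta_i\in(0,1/2)$, not depending on $\pi$, and functions $p_i^\pi\ge0$, $i\ge0$, such that:*

(a) *$p_i^\pi(z)$ is continuous in $\pi$ for each $i$ and $z$;*

(b) *$\sum_ip_i^\pi*R_{\eta_i}^\pi=\varphi$ almost everywhere, for each $\pi$;*

(c) *$\Pr\{|B^{\eta_i}-1|\ge\varepsilon\}\le\varepsilon$ whenever $p_i^\pi$ is not identically zero.*

*Proof.* Choose continuous functions $w_i:(1,2)\to[0,1]$ with compact supports $I_i$, such that $w_i(\alpha)=1$ eventually for each $\alpha$. Choose Lipschitz functions $0\le\chi_i\le1$ that equal 1 on $\bar B(0,i)$ and vanish outside $\bar B(0,i+1)$. Starting from $r_0^\pi=\varphi$, define

$$p_i^\pi=\tfrac14w_i(\alpha)\chi_ir_i^\pi,\qquad r_{i+1}^\pi=r_i^\pi-p_i^\pi*R_{\eta_i}^\pi.$$

We choose the $\eta_i$ inductively so that $r_i^\pi$ has three properties:

- $2^{-i}\varphi\le r_i^\pi\le\varphi$;
- it is Lipschitz in $z$, uniformly in $\pi$;
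- it is continuous in $\pi$ for each $z$.

Assume these properties for $r_i^\pi$. We first show that, for small $\eta$,

$$p_i^\pi*R_\eta^\pi\le\tfrac12r_i^\pi\qquad\text{for every }\pi.\tag{6.1}$$

Only $\alpha\in I_i$ has to be considered. If $|z|\le2(i+1)$, then
$$p_i^\pi*R_\eta^\pi(z)\le\tfrac14r_i^\pi(z)+\operatorname{Lip}(p_i^\pi)\int|x|\,R_\eta^\pi(dx).$$
By Lemma 4(b), the integral tends to zero uniformly as $\eta\to0$. Since $r_i^\pi\ge2^{-i}\varphi$, (6.1) holds on this ball for small $\eta$.

If $|z|>2(i+1)$, then
$$p_i^\pi*R_\eta^\pi(z)\le R_\eta^\pi\{x:|x|>|z|/2\}.$$
By Lemma 4(b) and $\beta_0>2$, this is at most $2^{-i-1}\varphi(z)$ for all such $z$, once $\eta$ is small. This proves (6.1).

By Lemma 4(c), we can choose $\eta_i$ so that both (6.1) and (c) hold. Then $r_i^\pi/2\le r_{i+1}^\pi\le r_i^\pi$. Convolution preserves Lipschitz bounds. The function $p_i^\pi$ is continuous in $\pi$ for the supremum norm, so Lemma 4(d) gives the continuity of $r_{i+1}^\pi$. The induction is complete.

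Once $w_i(\alpha)=1$,
$$\int r_{i+1}^\pi\le\tfrac34\int r_i^\pi+\tfrac14\int_{|z|>i}\varphi.$$
Hence $\int r_i^\pi\to0$, which proves (b). ∎

*Proof of Theorem 3.* Let $\Lambda^\pi$ be the measure on $\{0,1,\dots\}\times\mathbb R^d$ with density $p_i^\pi(z)$. It is a probability measure, by Lemma 9(b). It is continuous in $\pi$ for total variation, by Lemma 9(a) and Scheffé's theorem. With $\hat\pi=(\hat\alpha,\hat\sigma)$, define

$$(K_n,\zeta_n)=\Psi(\Lambda^{\hat\pi},U_n),\qquad s_n=\lambda n^{-1}\hat B_n^{\eta_{K_n}},$$

$$T_n=\hat\theta_n+\hat V_n^{-1}\big(n^{-1}\hat G_n^{\eta_{K_n}}+s_n\zeta_n\big).$$

These statistics do not involve $P$.

By Lemma 5 and the continuity of $\Psi$, $(K_n,\zeta_n)$ converges jointly with $\omega_n$ to $(K,\zeta)=\Psi(\Lambda^\pi,U)$. This pair has law $\Lambda^\pi$ and is independent of $y$. Apply Lemmas 5 and 6 to the one point model $\{P\}$, and use (A.2). We get

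$$\big(s_n^{-1}\hat V_n(T_n-\theta_P),\ a_ns_n\big)\xrightarrow{d}\Big(\frac{G^{\eta_K}-W}{\lambda B^{\eta_K}}+\zeta,\ \lambda B^{\eta_K}\Big).$$

The first component has density $\varphi$, by Lemma 9(b). The second is positive, and Lemma 9(c) gives the remaining assertion. ∎

## 7. SOME APPLICATIONS

Theorem 3 applies whenever the linearization theorems of Arcones (2000) do, provided that (A.1) and (A.3) hold and $V_P$ can be estimated consistently. For smooth convex kernels, all of our conditions can be checked at once.

Let $g(x,\cdot)$ be convex and twice continuously differentiable on $\Theta=\mathbb R^d$. Let $h$ be its gradient and $\ddot g$ its Hessian. Put $D_r(x)=\sup_{|\theta|\le r}\|\ddot g(x,\theta)\|$, with the operator norm.

Let $\hat\theta_n$ be a measurable minimizer of $\sum_{i\le n}g(X_i,\theta)$, or zero if there is none. Let $\hat V_n=n^{-1}\sum_{i\le n}\ddot g(X_i,\hat\theta_n)$, replaced by $I_d$ if it is singular.

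**THEOREM 10.** *Fix $1<\alpha<2$, $\sigma$ and $\{b_n\}$. Let $\mathcal P$ consist of all the laws $P$ for which there is a $\theta_P$ such that:*

(i) *(A.1) holds with these $\alpha$, $\sigma$ and $\{b_n\}$;*

(ii) *$nP\{D_r>\varepsilon b_n\}\to0$ for all $r,\varepsilon>0$;*

(iii) *$V_P=P\ddot g(\cdot,\theta_P)$ is positive definite.*

*Then the conclusions of Theorem 3 hold for every $P\in\mathcal P$. If $\mathcal P$ is nonempty and the support of $\sigma$ spans $\mathbb R^d$, then estimators satisfying (1.3) exist if and only if $Q$ satisfies (1.2).*

*Proof.* By (ii), each $D_r$ is integrable. Hence the sample means of $h$ and $\ddot g$ converge to their expectations, uniformly on compact sets.

By (iii), $(\theta-\theta_P)'Ph(\cdot,\theta)>0$ on small spheres around $\theta_P$. The same holds for the sample mean of $h$, with probability tending to one. Convexity then gives the existence and consistency of $\hat\theta_n$. It follows that $\hat V_n\to V_P$ and
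$$0=n^{-1}\sum_{i\le n}Y_i+(V_P+o_{\Pr}(1))(\hat\theta_n-\theta_P)$$
with probability tending to one. This proves (A.2). Condition (A.3) follows from $H_\delta\le\delta D_r$, for $\delta\le1$ and $r=|\theta_P|+1$.

For (A.4), take any $P_0\in\mathcal P$. Let $\Theta_0$ be a closed ball around $\theta_{P_0}$ on which $P_0\ddot g(\cdot,\theta)$ is uniformly positive definite. Since $\ddot g$ is nonnegative definite, $P_f\ddot g\ge\frac12P_0\ddot g$ on $\Theta_0$.

If $r_0$ is small, then $(\theta-\theta_{P_0})'P_fh(\cdot,\theta)>0$ on the boundary of $\Theta_0$ for every $f\in\mathcal F$. So $P_fh(\cdot,\theta)$ has a unique zero $\theta_f$, which is interior to $\Theta_0$, and (A.4)(ii) holds. We have $H\le cD_r$ for some $r$, which gives (A.4)(iii).

Finally, $f(x)\to0$ as $|Y_0(x)|\to\infty$, so $Y_0$ has the same tail limit under $P_f$ as under $P_0$. By (A.4)(iii), so does $h(\cdot,\theta_f)$. Hence $P_f\in\mathcal P$. Theorems 1 and 3 now apply. ∎

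For $g(x,\theta)=|x-\theta|^2/2$, the parameter is the mean and conditions (ii) and (iii) are automatic. Thus a single estimator of the mean is asymptotically normal, after Studentization and at the rate of the sample mean, for every distribution attracted to a stable law of index in $(1,2)$. This includes inverse probability weighted means with known weights, when the weighted observations have such a distribution.

For $g(x,\theta)=|x-\theta|^p$ with $p\ge2$, the score is of order $|x|^{p-1}$, while $D_r(x)\le c(1+|x|)^{p-2}$. So Theorem 10 applies to $L_p$ location estimators when $X$ is regularly varying of index $\alpha(p-1)$.

For $g((z,u),\theta)=\psi(z'\theta)-uz'\theta$, with $\psi''$ continuous and positive, we obtain the quasi-likelihood estimators with canonical link. They include least squares and Poisson regression. If the covariate $z$ is bounded and has a nonsingular second moment matrix, then (ii) and (iii) hold. The only remaining assumption is (A.1).
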